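# The Cost of Policy Gradients from Concrete Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Score Entropy Policy Optimization (SEPO) fine-tunes a discrete diffusion model by differentiating its concrete score at a single noise level. Its gradient formula involves the probability ratios between all pairs of sequences, while the network supplies only those between Hamming neighbours. We determine how many differentiated score evaluations a policy gradient requires. For every policy, the cost for the worst bounded reward equals the policy's first-moment concentration constant, up to absolute constants. For every individual reward, we determine the cost up to a squared logarithm. For sequences of length $n$, the worst-case number of evaluations at relative accuracy $\varepsilon$ is $\Theta(n/\varepsilon^2)$. Using one evaluation per sample is quadratically suboptimal. When the corrector chain has spectral gap $\lambda$, we give an exactly unbiased black-box estimator with $O(\sqrt{n/\lambda})$ differentiated evaluations, which is optimal.

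## 1 Introduction

A discrete diffusion model can be parametrized by its concrete score, the list of ratios $\pi(y)/\pi(x)$ over the sequences $y$ that differ from $x$ in one token (Meng et al., 2022; Lou et al., 2024). The likelihood itself is not available, so the REINFORCE estimator (Williams, 1992) does not apply directly.

Zekri and Boullé (2025) observed that ratios are enough. Let $f=\nabla_\theta\log\pi_\theta$. Their discrete REINFORCE trick, on which SEPO is built, rests on the identity

$$
\nabla_\theta\,\mathbb E_{\pi_\theta}[R]=\sum_x\pi_\theta(x)R(x)\sum_{y\ne x}\pi_\theta(y)\,\big(f(x)-f(y)\big). \tag{1}
$$

Each difference $f(x)-f(y)$ is the gradient of a log-ratio. However, the inner sum runs over all sequences, and restricting it to neighbours can reverse its sign. For example, take the uniform policy on $\{\pm1\}^n$ with $R=(x_1+x_1x_2)/2$ and $f=3x_1-2x_1x_2$. The gradient is $1/2$, and the restricted sum is $-2^{-n}$.

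Any ratio can be recovered from $n$ evaluations along a path. We ask whether that many are needed: **how many concrete scores must be differentiated to obtain a policy gradient?** To our knowledge this question has not been studied. The answer depends on how far probability mass must travel to get from low rewards to high rewards.

**Main contributions.**

1) We characterize the cost for **every policy** up to absolute constants, and for **every policy and reward** up to a squared logarithm (Theorem 3.1). The lower bounds cover adaptive, nonlinear and biased estimators.

2) We show that one evaluation per sample is **quadratically suboptimal** (Theorem 3.2). We also find the minimax dependence on the target accuracy and the exact effect of score errors (Theorem 3.4 and Proposition 3.5).

3) We construct an **exactly unbiased** estimator from the corrector chain and black-box reward evaluations. Its cost is optimal in both the sequence length and the spectral gap (Theorem 3.3).

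## 2 Background and preliminaries

### 2.1 Related works

**Gradient estimators from local information.** Parmas and Sugiyama (2021) describe single-sample gradient estimators through probability flows, and Jankowiak and Obermeyer (2018) select a flow by optimal transport. Weak derivatives use coupled pairs of samples (Pflug, 1996). These works transport the derivative of the density and query the reward. We exchange the two roles. On discrete spaces, Stein operators (Shi et al., 2022) and the formula of Ivanisvili et al. (2020) use the differences at one random point. Theorem 3.2 limits every estimator of that form in our setting, and Theorem 3.3 improves on this limit quadratically.

**Oracle complexity.** Paczolay et al. (2026) determine how many calls to a bounded-variance gradient oracle are needed for policy optimization. We study the cost of implementing such an oracle. Chen and Wang (2026) prove score-query bounds for sampling, where no parameter derivative is involved.

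**Algorithmic transport.** Etesami et al. (2020) and Beigi et al. (2025) move samples of a product measure over short distances in polynomial time. Our construction treats only bounded tilts, but it requires no product structure and has exact marginals. It builds on transport by heat flow (Kim and Milman, 2012), the cancellation of opposite fluxes in discrete probability flows (Zhang et al., 2023), and Bernoulli factories (Keane and O'Brien, 1994). Lam et al. (2026) use such factories to make continuous diffusion correctors exact.

**Proof techniques.** Our lower bounds adapt the disjoint-cutset argument of Nash-Williams (1959). The upper bound for an individual reward uses the dyadic decomposition of real interpolation (Bergh and Löfström, 1976).

### 2.2 Concrete scores and the corrector

Let $\mathcal X=[m]^n$ with $m,n\ge2$, and let $d$ be the Hamming distance. Write $x\sim y$ when $d(x,y)=1$. Fix a noise level and a parameter in $\mathbb R^p$. Let $\pi>0$ be the policy at that parameter, and let $f=\nabla_\theta\log\pi_\theta$ there. The policy gradient and the trace of the Fisher information are

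$$
G=\operatorname{Cov}_\pi(R,f),\qquad I(f)=\mathbb E_\pi\|f-\mathbb E_\pi f\|^2 .
$$

Up to an additive constant, every function $f:\mathcal X\to\mathbb R^p$ occurs, as the family $\pi_\theta\propto\pi e^{\langle\theta,f\rangle}$ shows at $\theta=0$.

**Calls.** We assume that the network returns the ratios of the policy, $s_\theta(z)_y=\pi_\theta(y)/\pi_\theta(z)$. This is the error-free case of the assumptions of Zekri and Boullé, and Proposition 3.5 relaxes it. A *call* at $z$ returns

$$
\nabla_\theta\log s_\theta(z)_y=f(y)-f(z)\qquad\text{for all }y\sim z .
$$

By telescoping, $d(x,y)$ calls determine $f(x)-f(y)$.

**Corrector chain.** Let $Q(x,y)$ be the noising rate from $x$ to a neighbour $y$, normalized so that $\sum_{y\sim x}Q(x,y)\le n$. The corrector of Campbell et al. (2022), used in the gradient-flow variant of SEPO, has generator $K$ with rates

$$
K(x,y)=Q(x,y)+Q(y,x)\,\pi(y)/\pi(x).
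$$

Its conductances $c(x,y)=\pi(x)K(x,y)$ are symmetric, and their sum over ordered pairs of neighbours is at most $2n$. It has *gap at least* $\lambda\in(0,1]$ if, for all $g$,

$$
\mathcal E(g):=\tfrac12\sum_{x}\sum_{y\sim x}c(x,y)\big(g(x)-g(y)\big)^2\ge\lambda\operatorname{Var}_\pi(g).
$$

### 2.3 The cost of an estimator

An algorithm may make calls adaptively, at any points, and combine the answers in any way. It is given $\pi$ and $R$, so our lower bounds hold even when samples, rewards and undifferentiated scores are free.

**Definition 2.1.** A randomized algorithm with output $\hat G$ is a *$(V,B)$-estimator* if, for every $f$, it makes at most $B$ calls in expectation and

$$
\langle\mathbb E\hat G,G\rangle\ge\|G\|^2,\qquad \mathbb E\|\hat G\|^2\le V\,I(f). \tag{2}
$$

The *cost* $\mathcal C(\pi,R)$ is the infimum of $VB$ over all such estimators.

The first condition asks only for a normalized ascent direction, and it holds for unbiased estimators. If the objective has an $H$-Lipschitz gradient, (2) guarantees an expected gain of $\|G\|^4/(2HVI(f))$ from one step of suitable size. The guaranteed gain per call is therefore inversely proportional to $VB$. With access to $f$ itself and $|R|\le1$, ordinary REINFORCE would have $V=B=1$.

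## 3 Methods

### 3.1 Policy gradients and concentration of measure

For $\phi:\mathcal X\to\mathbb R$, let $\operatorname{Lip}(\phi)$ be its Lipschitz constant and let $M(\phi)=\mathbb E_\pi|\phi-\mathbb E_\pi\phi|$. Define

$$
\rho=\max_{\operatorname{Lip}(\phi)\le1}M(\phi),\qquad
W(R)=\max_{\operatorname{Lip}(\phi)\le1}\operatorname{Cov}_\pi(R,\phi),\qquad
\Gamma(R)=\max_{\operatorname{Lip}(\phi)=1}\frac{\operatorname{Cov}_\pi(R,\phi)^2}{M(\phi)} .
$$

The number $\rho$ is the *first-moment concentration constant* of $\pi$ (see Milman, 2009, for this notion). A $1$-Lipschitz function has range at most $n$, so $\rho\le n/2$. Since $\max_{|R|\le1}\operatorname{Cov}_\pi(R,\phi)=M(\phi)$, we have

$$
\max_{|R|\le1}W(R)=\max_{|R|\le1}\Gamma(R)=\rho. \tag{3}
$$

> **Theorem 3.1 (Cost of a policy gradient).** For every policy $\pi$ and every nonconstant reward $R:\mathcal X\to[-1,1]$, with $\Gamma=\Gamma(R)$,
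> $$\frac\Gamma2\le\mathcal C(\pi,R)\le\min\Big\{4W(R),\ \frac92\,\Gamma\Big(2+\log_4\frac n\Gamma\Big)^2\Big\}.$$
> In particular,
> $$\frac\rho2\le\sup_{|R|\le1}\mathcal C(\pi,R)\le4\rho .$$
> The upper bounds are attained by unbiased estimators.

The bounds do not depend on the vocabulary size or the number of parameters. Choosing $\phi$ proportional to $R$ gives $\Gamma\ge\frac12\operatorname{Var}_\pi(R)^{3/2}$, so the logarithmic term is $O(\log(n/\operatorname{Var}_\pi R))$.

All our estimators choose their points and weights without looking at $f$. As in SEPO, each is the gradient of a weighted sum of log-scores, so a call amounts to one backward pass.

### 3.2 One call per sample

SEPO differentiates the network once at each sample. One might hope to correct the restricted sum by changing the weights on the neighbours. The next result shows that any such correction is expensive.

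> **Theorem 3.2 (One-call estimators).** Every $(V,B)$-estimator that makes at most one call satisfies $VB\ge W(R)^2$. If it is unbiased and $|R|\le1$, there is an $f$ with $I(f)\le1$ on which the average of $N$ independent copies has mean squared error at least $(W(R)^2-1)/N$.

By (3), every policy has a reward for which one-call estimators cost at least $\rho^2$, while estimators that follow paths cost at most $4\rho$.

### 3.3 An unbiased estimator from the corrector

The estimators of Theorem 3.1 use optimal couplings on an exponentially large space. We now construct short paths using only samples, rewards and undifferentiated scores.

Rescale the reward to $[0,1]$ and set $v_t=e^{tK}R$. A *rollout* $\mathrm{Coin}(t,x)$ runs the corrector from $x$ for time $t$, and returns $1$ with probability equal to the final reward and $0$ otherwise. Its mean is $v_t(x)$. All rollouts use fresh randomness. We use two subroutines.

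- $\mathrm{Test}_L(t,x,y)$ starts a counter at $0$ and repeatedly adds $\mathrm{Coin}(t,x)-\mathrm{Coin}(t,y)$. After each addition, it returns $0$ if the counter is at most $0$, and $1$ if the counter equals $L$.
- $\mathrm{Inv}(t,x)$ returns $1$ with probability $1/2$. Otherwise it draws $\mathrm{Coin}(t,x)$, returns $0$ if the result is $1$, and restarts if it is $0$.

**Algorithm 1 (Thinned corrector).** *Require:* a horizon $\tau\ge0$ and an integer $L\ge1$.

1. Draw $X_0,Y,Y'$ independently from $\pi$.
2. Evolve $X_t$ for $t\in[0,\tau]$. At state $x$, propose $y$ at rate $K(x,y)$. Accept if $\mathrm{Test}_L(t,x,y)$ and $\mathrm{Inv}(t,x)$ both return $1$.
3. Set $\xi=\mathrm{Test}_n(\tau,Y,Y')$.
4. Compute by telescoping, and output,
$$\hat G=\big(1+R(X_0)\big)\big(f(X_0)-f(X_\tau)\big)+\xi\,\big(f(Y)-f(Y')\big).$$

The test removes most moves while preserving the net flux across every edge. The last term is evaluated only when $\xi=1$, and it removes the bias caused by the finite horizon.

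> **Theorem 3.3 (Thinned corrector).** For all $\tau$ and $L$, Algorithm 1 is unbiased and satisfies $\mathbb E\|\hat G\|^2\le30\,I(f)$.
>
> Suppose that the corrector has gap at least $\lambda$. Set $\kappa=n/\lambda$, $\tau=\lambda^{-1}\log n$ and $L=\lceil\sqrt\kappa\log n\rceil$. In expectation, the algorithm then makes at most $\sqrt\kappa+1$ calls and $O(\kappa^{3/2}\log^2n)$ rollouts.
>
> Conversely, for every $\lambda\in[1/n,1]$ there is a policy on $\{0,1\}^n$ whose corrector, with unit flip rates $Q$, has gap at least $\lambda$, and for which $\rho\ge\sqrt\kappa/6$.

By Theorem 3.1, the order $\sqrt{n/\lambda}$ is optimal. A wrong guess for $\lambda$ affects only the running time and the number of calls. Each rollout uses one reward evaluation and, in expectation, at most $1+\tau\max_x\sum_{y\sim x}K(x,y)$ forward passes.

### 3.4 Accuracy bounds

The same rates appear when estimators are judged by their mean squared error. Let $B_\varepsilon(\pi)$ be the infimum of the budgets $B$ with the following property. For every reward $|R|\le1$, some algorithm makes at most $B$ calls in expectation and satisfies $\mathbb E\|\hat G-G\|^2\le\varepsilon^2I(f)$, for all $f$.

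> **Theorem 3.4 (Minimax accuracy).** Every policy satisfies $B_\varepsilon(\pi)\le8\rho/\varepsilon^2$. Moreover, there is an absolute constant $c_0>0$ such that the following hold.
>
> (a) If $e^{-c_0n}\le\varepsilon\le1/4$, then $\sup_\pi B_\varepsilon(\pi)=\Theta(n/\varepsilon^2)$.
>
> (b) If $e^{-c_0n^{1/3}}\le\varepsilon\le1/4$ and $\pi$ is uniform on $\{\pm1\}^n$, then
> $$\frac{c_0\sqrt n}{\varepsilon^2\log^{3/2}(1/\varepsilon)}\le B_\varepsilon(\pi)\le\frac{4\sqrt n}{\varepsilon^2}.$$

Zekri and Boullé bound the bias of their estimator by $\|R\|_\infty\delta$ when the log-ratio gradients of *all* pairs have error at most $\delta$. When only neighbours are available, errors accumulate along paths.

> **Proposition 3.5 (Score errors).** Suppose that each vector returned by a call has an arbitrary error of norm at most $\delta$. With unlimited calls, the minimax value of $\mathbb E\|\hat G-G\|$ is exactly $\delta\,W(R)$. Its maximum over $|R|\le1$ is $\delta\rho$.

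## 4 Examples

> **Proposition 4.1.** Let $X,X'$ be independent samples of $\pi$.
>
> (a) Every policy satisfies $\rho\ge\frac14\mathbb E\sqrt{d(X,X')}$.
>
> (b) Product policies satisfy $\rho\le\sqrt n/2$.
>
> (c) If two sets of probability at least $\alpha$ are at distance $D$, then $\rho\ge\alpha D$.

Part (a) shows that the cost is $\Omega(\sqrt n)$ for any policy whose samples typically differ in a constant fraction of positions. The table gives the costs for the worst bounded reward.

| Policy | Optimal cost | One-call estimators |
|---|---|---|
| Uniform | $\Theta(\sqrt n)$ | $\Omega(n)$ |
| Worst case with gap at least $\lambda\in[1/n,1]$ | $\Theta(\sqrt{n/\lambda})$ | $\Omega(n/\lambda)$ |
| Two modes of constant mass at distance $\Omega(n)$ | $\Theta(n)$ | $\Omega(n^2)$ |

In the last row, a simple method is optimal up to a constant. The estimator $\frac12\big(R(X)-R(X')\big)\big(f(X)-f(X')\big)$ is unbiased, with $V=2$ and $B=n$. It uses only two samples and two rewards.

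## 5 Conclusion

The cost of a policy gradient computed from concrete scores at one noise level is the concentration constant of the policy. Attaining it requires calls along paths, and the corrector supplies paths whose length is optimal in terms of its gap.

The results have several limits. The lower bounds are worst-case over $f$, so they do not contradict the empirical success of SEPO on particular networks. They also depend on the use of a single noise level: under the same accounting, a masked model with exact scores at all levels has cost at most $1$ (Appendix B.7). Algorithm 1 saves backward passes by spending forward passes and rewards, and we do not claim that it reduces total running time. The optimal trade-off between these resources remains open, as does the need for the logarithm in Theorem 3.1.

# Appendix

**Roadmap.** Appendix A collects notation and standard facts. Appendix B proves two lemmas and then the results of the main text, in order.

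## A Additional background details

**Notations.** We write $\pi(g)=\mathbb E_\pi g$, $u_\pm=\max(\pm u,0)$ and $\sigma(A)=\operatorname{Cov}_\pi(R,\mathbf 1_A)$. In upper bounds we centre $f$, which changes neither the calls nor $G$. In lower bounds we identify a scalar function with its product with the first basis vector of $\mathbb R^p$. The *star* of $z$ consists of $z$ and its neighbours.

**Standard facts.** Facts F3 and F4 can be found in Levin and Peres (2017), and F5 is due to Szarek (1976).

- **F1 (Kantorovich–Rubinstein).** Two laws $\mu,\nu$ on $\mathcal X$ have a coupling with $\mathbb E\,d(X,Y)=\max_{\operatorname{Lip}(\phi)\le1}\big(\mu(\phi)-\nu(\phi)\big)$.
- **F2 (Splitting).** A linear functional bounded by a sum of two norms $N_1+N_2$ is the sum of one bounded by $N_1$ and one bounded by $N_2$. This is the Hahn–Banach theorem applied to the diagonal of the product space.
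- **F3 (Return times).** In an irreducible finite chain, the mean return time to a state is the inverse of its stationary probability.
- **F4 (Path coupling).** Suppose that one step of a reversible discrete-time chain on $\mathcal X$, started from any two neighbours, can be coupled to have expected distance at most $1-\gamma$. Then the spectral gap is at least $\gamma$.
- **F5 (Khinchin).** A sum of $k$ independent uniform signs has mean absolute value at least $\sqrt{k/2}$.

## B Proofs of the results

### B.1 Technical lemmas

We run an algorithm on all inputs with the same random seed, and call its run on $f=0$ the *null run*. Since $I(0)=0$, the null run outputs $0$ almost surely, both under (2) and under the requirement of Section 3.4.

A call at $z$ *cuts* a set $A$ if the star of $z$ meets both $A$ and its complement. Let $T(A)$ be the event that some call of the null run cuts $A$.

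> **Lemma B.1 (Hidden cuts).**
>
> (a) If $f$ is a multiple of $\mathbf 1_A$, the output is $0$ almost surely outside $T(A)$.
>
> (b) If $\operatorname{Lip}(\phi)\le1$, a call at $z$ cuts $\{\phi>t\}$ only if $t\in[\phi(z)-1,\phi(z)+1)$.

*Proof.* Outside $T(A)$, every call of the null run also returns zeros on input $f$. By induction on the calls, the two runs coincide. This proves (a). For (b), a cut requires $\min\phi\le t<\max\phi$ over the star, and $\phi$ stays within $1$ of $\phi(z)$ there. ∎

> **Lemma B.2 (Transport estimator).** Let $r\ne0$ satisfy $\pi(r)=0$. There is an unbiased $(V,B)$-estimator of $\pi(rf)$ with $VB=2\|r\|_\infty W(r)$.

*Proof.* Let $h=\pi(r_+)=\pi(r_-)$. By F1, we can couple $X\sim\pi r_+/h$ and $Y\sim\pi r_-/h$ so that $\mathbb E\,d(X,Y)=W(r)/h$. Output $h\,(f(X)-f(Y))$, which has mean $\pi(rf)$ and takes $B=W(r)/h$ calls in expectation. Its second moment is at most

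$$
2h^2\big(\mathbb E\|f(X)\|^2+\mathbb E\|f(Y)\|^2\big)=2h\,\pi\big(|r|\,\|f\|^2\big)\le2h\|r\|_\infty I(f).\qquad∎
$$

### B.2 Proof of Theorem 3.1

**Lower bound.** Fix a $(V,B)$-estimator and a function $\phi$ with $\operatorname{Lip}(\phi)=1$. Put $A_t=\{\phi>t\}$, $\alpha_t=\pi(A_t)$ and $q_t=\mathbb P(T(A_t))$.

On input $\mathbf 1_{A_t}$, the first condition in (2) gives $|\sigma(A_t)|\le\mathbb E\|\hat G\|$. By Lemma B.1(a), Cauchy–Schwarz and the second condition in (2),

$$
|\sigma(A_t)|\le\sqrt{q_t\,V\,\alpha_t(1-\alpha_t)} .
$$

Lemma B.1(b) gives $\int q_t\,dt\le2B$. For independent $X,X'\sim\pi$, we also have

$$
\int\sigma(A_t)\,dt=\operatorname{Cov}_\pi(R,\phi),\qquad
\int\alpha_t(1-\alpha_t)\,dt=\tfrac12\mathbb E|\phi(X)-\phi(X')|\le M(\phi).
$$

Cauchy–Schwarz in $t$ yields $\operatorname{Cov}_\pi(R,\phi)^2\le2VB\,M(\phi)$. Hence $VB\ge\Gamma/2$.

**First upper bound.** Apply Lemma B.2 to $r=R-\pi(R)$, for which $\|r\|_\infty\le2$. This gives $\mathcal C(\pi,R)\le4W(R)$. The bounds in terms of $\rho$ now follow from (3).

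**Decomposing the reward.** On functions of mean zero, $M$ and $\operatorname{Lip}$ are norms. For every $b>0$,

$$
|\operatorname{Cov}_\pi(R,\phi)|\le\sqrt{\Gamma\,M(\phi)\operatorname{Lip}(\phi)}\le\frac b2M(\phi)+\frac{\Gamma}{2b}\operatorname{Lip}(\phi).
$$

By F2, there is a function $g$ of mean zero such that $|\pi(g\phi)|\le\frac b2M(\phi)$ for all $\phi$, and $W(R-g)\le\Gamma/(2b)$. The test function $\phi=\mathbf 1_{\{x\}}/\pi(x)-1$ has $M(\phi)\le2$, which gives $|g(x)|\le b$.

Let $J=1+\lfloor\log_4(n/\Gamma)\rfloor$ and $b_j=2^{1-j}$. For $1\le j\le J$, let $g_j$ be such a function for $b=b_j$. Set $g_0=R-\pi(R)$. Then, for $0\le j\le J$,

$$
\|g_j\|_\infty\le b_j,\qquad W(R-g_j)\le\frac{\Gamma}{2b_j}.
$$

Write $g_0=\sum_{j=1}^{J+1}r_j$, where $r_j=g_{j-1}-g_j$ for $j\le J$ and $r_{J+1}=g_J$.

For $j\le J$, the triangle inequality gives $\|r_j\|_\infty\le3b_j$ and $W(r_j)\le3\Gamma/(4b_j)$. Thus $2\|r_j\|_\infty W(r_j)\le9\Gamma/2$.

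For the last piece, (3) gives $W(g_J)\le b_Jn/2$. Thus $2\|g_J\|_\infty W(g_J)\le nb_J^2\le4\Gamma$, because $4^J\ge n/\Gamma$.

**Combining the pieces.** Discard the pieces that vanish. For each remaining $r_j$, Lemma B.2 gives an unbiased estimator $\hat G_j$ with $V_jB_j\le9\Gamma/2$. Draw $j$ with probability $w_j\propto\sqrt{V_j/B_j}$ and output $\hat G_j/w_j$. This estimator is unbiased for $G$, and

$$
VB=\Big(\sum_j\frac{V_j}{w_j}\Big)\Big(\sum_jw_jB_j\Big)=\Big(\sum_j\sqrt{V_jB_j}\Big)^2\le\frac92\,\Gamma\,(J+1)^2 .\qquad∎
$$

### B.3 Proof of Theorem 3.2

Let $\phi$ attain $W=W(R)$, and put $A_t=\{\phi>t\}$. Since $\int_0^2\sum_{k\in\mathbb Z}\sigma(A_{u+2k})\,du=W$, there is an offset $u$ with

$$
\sum_k|\sigma(A_{u+2k})|\ge W/2 .
$$

Keep only the indices $k$ for which $A_{u+2k}$ is neither empty nor all of $\mathcal X$. They form a finite interval. Set

$$
f_k=2(-1)^k\mathbf 1_{A_{u+2k}},\qquad f=\sum_kf_k .
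$$

The sets are nested, so $f$ takes at most two values, which differ by $2$. Hence $I(f)\le1$.

Whether and where the single call is made depends only on the seed. By Lemma B.1(b), the events $T_k=T(A_{u+2k})$ are disjoint. On $T_k$, the call returns the same answer for $f$ as for $f_k$. Lemma B.1(a) and (2) therefore give

$$
\mathbb E\big[\|\hat G(f)\|\,\mathbf 1_{T_k}\big]=\mathbb E\|\hat G(f_k)\|\ge2|\sigma(A_{u+2k})| .
$$

The union of the $T_k$ has probability at most $\min(B,1)$. Summing over $k$ and applying Cauchy–Schwarz, we obtain

$$
W^2\le\min(B,1)\,\mathbb E\|\hat G(f)\|^2\le VB .
$$

If $|R|\le1$, then $\|G\|^2\le I(f)\le1$. An unbiased estimator thus has variance at least $W^2-1$ on this input, which proves the claim on averages. ∎

### B.4 Proof of Theorem 3.3

> **Lemma B.3 (Subroutines).** The probability $a_t(x,y)$ that $\mathrm{Test}_L(t,x,y)$ returns $1$ satisfies
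> $$a_t(x,y)-a_t(y,x)=v_t(x)-v_t(y),\qquad a_t(x,y)\le\big(v_t(x)-v_t(y)\big)_++\frac1{4L}.$$
> The test uses at most $2L$ rollouts in expectation. The routine $\mathrm{Inv}(t,x)$ returns $1$ with probability $1/(1+v_t(x))$ and uses at most one rollout in expectation.

*Proof.* The counter moves up with probability $\alpha=v_t(x)(1-v_t(y))$ and down with probability $\beta=v_t(y)(1-v_t(x))$. We have $\alpha-\beta=v_t(x)-v_t(y)$. Also $\alpha\beta\le1/16$, so $\min(\alpha,\beta)\le1/4$.

If $\alpha=\beta=0$, the test returns $0$ after one round and the claims hold. Otherwise, acceptance requires a first step up, followed by a visit to $L$ before $0$. The gambler's ruin formula gives

$$
a_t(x,y)=\frac{\alpha^L}{Z},\qquad a_t(y,x)=\frac{\beta^L}{Z},\qquad Z=\sum_{j=0}^{L-1}\alpha^j\beta^{L-1-j}.
$$

The difference of these probabilities is $\alpha-\beta$. The smaller one is at most $\min(\alpha,\beta)/L$. This proves both displayed relations.

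The test stops no later than the first return of the unstopped walk to $0$ modulo $L$. Modulo $L$, the walk is irreducible with uniform stationary law. By F3, the test takes at most $L$ rounds in expectation.

For $\mathrm{Inv}$, the success probability and the expected number of rollouts both solve $e=\frac12+\frac12(1-v_t(x))e$. Both therefore equal $1/(1+v_t(x))$. ∎

**Law of the thinned chain.** The process $X_t$ is a Markov chain with bounded, time-dependent rates $K(x,y)a_t(x,y)/(1+v_t(x))$. The weighted law

$$
\mu_t(x)=\mathbb E\big[(1+R(X_0))\mathbf 1\{X_t=x\}\big]
$$

is the unique solution of its forward equation with $\mu_0=\pi(1+R)$. Substituting $\pi(1+v_t)$ into the right-hand side of that equation gives

$$
\sum_{y\sim x}c(x,y)\big(a_t(y,x)-a_t(x,y)\big)=\sum_{y\sim x}c(x,y)\big(v_t(y)-v_t(x)\big)=\pi(x)\,\partial_tv_t(x).
$$

Hence

$$
\mathbb P(X_t=x)\le\mu_t(x)=\pi(x)\big(1+v_t(x)\big)\le2\pi(x). \tag{4}
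$$

**Unbiasedness.** By (4), the first term of $\hat G$ has mean $\mu_0(f)-\mu_\tau(f)=\pi(Rf)-\pi(v_\tau f)$. For the second term, exchange $Y$ and $Y'$ and apply Lemma B.3 with barrier $n$. Its mean is

$$
\mathbb E\big[(v_\tau(Y)-v_\tau(Y'))f(Y)\big]=\pi(v_\tau f),
$$

since $f$ is centred. The sum of the two means is $G$.

**Second moment.** The $L^2$ norm of $(1+R(X_0))f(X_0)$ is at most $2\sqrt{I(f)}$. By (4),

$$
\mathbb E\|(1+R(X_0))f(X_\tau)\|^2\le2\mu_\tau(\|f\|^2)\le4I(f).
$$

Finally, $\mathbb E\|f(Y)-f(Y')\|^2=2I(f)$. Minkowski's inequality gives $\mathbb E\|\hat G\|^2\le(4+\sqrt2)^2I(f)\le30I(f)$.

**Number of calls.** The first term of $\hat G$ needs one call per accepted move. By (4), Lemma B.3, the symmetry of $c$ and Cauchy–Schwarz, the expected rate of accepted moves is at most

$$
\sum_x\sum_{y\sim x}c(x,y)a_t(x,y)\le\frac12\sum_x\sum_{y\sim x}c(x,y)|v_t(x)-v_t(y)|+\frac{n}{2L}\le\sqrt{n\,\mathcal E(v_t)}+\frac n{2L}.
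$$

Let $\varsigma_t^2=\operatorname{Var}_\pi(v_t)$, so that $\varsigma_0\le1/2$. If $R$ is constant, then $\varsigma_t$ and $\mathcal E(v_t)$ vanish. Otherwise $\varsigma_t>0$ for all $t$, and the gap assumption gives

$$
-\varsigma_t'=\mathcal E(v_t)/\varsigma_t\ge\sqrt{\lambda\,\mathcal E(v_t)}\ge\lambda\varsigma_t .
$$

In both cases, $\int_0^\tau\sqrt{\mathcal E(v_t)}\,dt\le1/(2\sqrt\lambda)$ and $\varsigma_\tau\le1/(2n)$. The expected number of accepted moves is therefore at most

$$
\frac{\sqrt\kappa}2+\frac{n\tau}{2L}\le\sqrt\kappa .
$$

The second term of $\hat G$ needs at most $n\xi$ calls, and

$$
\mathbb E\,\xi\le\frac12\mathbb E|v_\tau(Y)-v_\tau(Y')|+\frac1{4n}\le\frac{\varsigma_\tau}{\sqrt2}+\frac1{4n}<\frac1n .
$$

The expected total is at most $\sqrt\kappa+1$.

**Number of rollouts.** By (4), the expected number of proposals is at most $4n\tau=4\kappa\log n$. Lemma B.3 bounds the expected number of rollouts by $4\kappa(2L+1)\log n+2n$. This is $O(\kappa^{3/2}\log^2n)$, because $\kappa\ge n$.

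**Optimality.** Let $b=\lambda n\in[1,n]$ and draw $P\sim\mathrm{Beta}(b,b)$. Let $\pi$ be the law of $n$ bits that, given $P$, are independent with mean $P$. If $k$ of the other bits equal $1$, a given bit equals $1$ with conditional probability $(b+k)/(2b+n-1)$.

Start the random-scan Gibbs sampler from two neighbours. Update the same site in both copies, with an optimal coupling. The expected distance becomes

$$
1-\frac1n+\frac{n-1}{n(2b+n-1)}=1-\frac1n\cdot\frac{2b}{2b+n-1}.
$$

By F4, the Gibbs sampler that updates each site at rate $1$ has gap at least $2b/(2b+n-1)\ge2\lambda/3$. Its conductances are $\pi(x)\pi(y)/(\pi(x)+\pi(y))$. Those of the corrector are $\pi(x)+\pi(y)$, which is at least four times as large. The corrector thus has gap at least $\lambda$.

The variable $U=P-\frac12$ satisfies

$$
\mathbb EU^2=\frac1{4(2b+1)},\qquad \mathbb EU^4=\frac{3}{16(2b+1)(2b+3)}\le3(\mathbb EU^2)^2 .
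$$

Take $\phi(x)=\sum_ix_i$. The inequalities of Jensen and Hölder give

$$
\rho\ge n\,\mathbb E|U|\ge n\,\frac{(\mathbb EU^2)^{3/2}}{(\mathbb EU^4)^{1/2}}\ge\frac n{\sqrt{12(2b+1)}}\ge\frac{\sqrt\kappa}6 .\qquad∎
$$

### B.5 Proof of Theorem 3.4

**Upper bounds.** Take an unbiased estimator with $VB\le4\rho$. If $V\ge\varepsilon^2$, average $\lceil V/\varepsilon^2\rceil$ independent copies. Otherwise, run it with probability $V/\varepsilon^2$ and divide by this probability, returning $0$ when it is not run.

In both cases the mean squared error is at most $\varepsilon^2I(f)$, and the expected number of calls is at most $2VB/\varepsilon^2\le8\rho/\varepsilon^2$. The upper bounds in (a) and (b) follow from $\rho\le n/2$ and Proposition 4.1(b).

> **Lemma B.4 (Separated sets).** Let $N$ be even. Suppose that $E_1,\dots,E_N$ each have probability at least $1/(2N)$ and have pairwise distances at least $\Delta\ge6$. If $\varepsilon^2<1/(4N)$, then $B_\varepsilon(\pi)\ge N\Delta/32$.

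*Proof.* For $0\le t\le\Delta/4$, let $A_{j,t}=\{x:d(x,E_j)\le t\}$. The sets $A_{j,\Delta/4}$ have pairwise distances at least $3$, so a star meets at most one of them.

Relabel so that the first $N/2$ of these sets are the least probable. Their union $S$ has $\pi(S)\le1/2$. Take $R=2\cdot\mathbf 1_S-1$. Then $R-\pi(R)\ge1$ on $S$, so $\sigma(A)\ge\pi(A)$ for every $A\subseteq S$.

Suppose that an algorithm achieves accuracy $\varepsilon$ with budget $B\le N\Delta/32$. By Lemma B.1(b), applied to $d(\cdot,E_j)$,

$$
\sum_{j\le N/2}\int_0^{\Delta/4}\mathbb P(T(A_{j,t}))\,dt\le2B\le\frac12\cdot\frac N2\cdot\frac\Delta4 .
$$

Hence some $A=A_{j,t}\subseteq S$ has $\mathbb P(T(A))\le1/2$. By Lemma B.1(a), the mean squared error on input $\mathbf 1_A$ is at least

$$
\tfrac12\sigma(A)^2\ge\tfrac12\pi(A)^2\ge\frac{I(\mathbf 1_A)}{4N}>\varepsilon^2I(\mathbf 1_A).
$$

This is a contradiction. ∎

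For both lower bounds, choose $N=2^k$ with $1/(16\varepsilon^2)<N\le1/(8\varepsilon^2)$. Since $\varepsilon\le1/4$, we have $k\ge1$.

**Lower bound in (a).** By Hoeffding's inequality, a ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of the binary words. For small $c_0$, the range of $\varepsilon$ implies $N\le e^{n/8}$ and $n\ge24$. A greedy choice then gives $N$ binary words at pairwise distances at least $n/4$.

Let $\pi$ be the equal mixture of the uniform law on these words and the uniform law on $\mathcal X$. Lemma B.4, applied to the singletons, gives $B_\varepsilon(\pi)\ge n/(2048\,\varepsilon^2)$.

**Lower bound in (b).** Take $k$ disjoint blocks of $\ell=\lfloor n/k\rfloor$ coordinates, with sums $S_1,\dots,S_k$. Put $\Delta=\lfloor\sqrt\ell/(2k)\rfloor$. We have $k\le2\log_2(1/\varepsilon)$. For small $c_0$, it follows that $\Delta\ge6$ and $\Delta=\Omega(\sqrt n/k^{3/2})$.

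For $u\in\{\pm1\}^k$, let $E_u=\{x:u_jS_j(x)\ge\Delta\text{ for all }j\}$. These sets have pairwise distances at least $\Delta$. Each $S_j$ takes at most $\Delta$ values in $(-\Delta,\Delta)$, each with probability at most $\ell^{-1/2}$. Hence

$$
\pi(E_u)\ge2^{-k}\Big(1-\frac1{2k}\Big)^k\ge\frac1{2N},
$$

and Lemma B.4 gives the claim. ∎

### B.6 Proofs of Propositions 3.5 and 4.1

**Proposition 3.5.** The claim is immediate for constant $R$. Otherwise, make a call at every point. Using the corrupted answers, compute the exact average of the estimator of Lemma B.2 for $r=R-\pi(R)$. The error is at most $h\,\delta\,\mathbb E\,d(X,Y)=\delta W(R)$.

Conversely, let $\phi$ attain $W(R)$. Both inputs $f=\pm\delta\phi$ are consistent with answers that are identically zero. Their gradients are $\pm\delta W(R)$, so every algorithm has expected error at least $\delta W(R)$ on one of them. The last claim follows from (3). ∎

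**Proposition 4.1.** For (a), take independent uniform signs $\epsilon_{i,a}$, indexed by positions and tokens. The function $\phi(x)=\frac12\sum_i\epsilon_{i,x_i}$ is $1$-Lipschitz. The difference $\phi(x)-\phi(y)$ is half of a sum of $2d(x,y)$ independent signs. By F5, its mean absolute value is at least $\frac12\sqrt{d(x,y)}$. Averaging the inequality $\rho\ge\frac12\mathbb E|\phi(X)-\phi(X')|$ over the signs proves (a).

For (b), a $1$-Lipschitz function has conditional variance at most $1/4$ in each coordinate. The Efron–Stein inequality gives $M(\phi)^2\le\operatorname{Var}_\pi(\phi)\le n/4$.

For (c), let $A$ be one of the two sets and take $\phi=\min(d(\cdot,A),D)$. Then $M(\phi)\ge\alpha\,\pi(\phi)+\alpha\,(D-\pi(\phi))=\alpha D$. ∎

### B.7 Comparison with access to all noise levels

Suppose that a call may instead differentiate the conditional law of a token given the preceding ones, as a masked model with exact scores at all levels allows. Let $R$ be nonconstant with $|R|\le1$.

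Reveal $X\sim\pi$ from left to right, and let $\Delta_kR$ and $\Delta_kf$ be the Doob martingale increments of $R(X)$ and $f(X)$. Define

$$
w_k=\mathbb E[(\Delta_kR)^2\mid X_{<k}],\qquad g_k=\mathbb E[\Delta_kR\,\Delta_kf\mid X_{<k}].
$$

Since $\Delta_kf=\nabla_\theta\log\pi_\theta(X_k\mid X_{<k})$, one call determines $g_k$. Orthogonality of the increments gives $G=\sum_k\mathbb E g_k$ and $\operatorname{Var}_\pi(R)=\sum_k\mathbb E w_k$.

Draw $(k,x_{<k})$ with probability $\pi(x_{<k})\,w_k/\operatorname{Var}_\pi(R)$, and output $\operatorname{Var}_\pi(R)\,g_k/w_k$. Conditional Cauchy–Schwarz gives $\|g_k\|^2\le w_k\,\mathbb E[\|\Delta_kf\|^2\mid X_{<k}]$. In particular, $g_k=0$ whenever $w_k=0$, so the output is unbiased. Its second moment is at most $\operatorname{Var}_\pi(R)\,I(f)$. The cost with this stronger access is therefore at most $1$. ∎
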